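# Learning to Visit Almost Everyone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Erev-Roth reinforcement learning in the $n$-player Bala-Goyal game of information transfer, starting from one ball for each strategy. Suppose that $n$ is large and that the cost of a visit is sufficiently small, depending on $n$. Then, with probability close to one, a single agent learns to visit all but a vanishing fraction of the others. The group does not converge to the efficient circle. It pays for at least $(2-o(1))n$ visits per round, asymptotically as many as in the worst pure Nash equilibrium. If instead the cost $c\in(0,1)$ is fixed as $n$ grows, then with probability tending to one no circle is played in the first $(n/\log^2 n)^{(n-1)/c}$ rounds.

## 1 Introduction

A learning rule that can fail may still be a good rule. To judge it we need to know how often it fails when the learners start without bias, and what they learn instead. These questions are harder for a group than for an individual, since each member's early luck changes what the others have to learn.

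We consider them for the game of information transfer due to Bala and Goyal [2], whose efficient networks are circles. Huttegger and Skyrms [6] asked which learning rules lead to a circle. For three players they showed that two variants of reinforcement learning converge with positive probability to a star, in which one agent visits everybody. For the basic model of Erev and Roth they reported failures in simulations. They left open whether these failures are permanent, and suggested that convergence, if it occurs, takes extremely long.

Positive probability is compatible with the star being a rare accident. We show that in large groups with sufficiently cheap visits a nearly complete hub is the typical outcome of the basic model. The reason is that all agents suffer almost the same losses when information goes missing. These losses multiply every agent's probability of visiting everybody by almost the same factor. The agent who was luckiest with that strategy early on therefore reaches it first, and relieves the others of the need to go further.

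Sections 2 and 3 introduce the game and the learning process. Section 4 shows that a hub forms when visits are free. Section 5 gives the main result: the hub persists for all sufficiently small positive costs, where the threshold depends on the number of players. Section 6 proves a superexponential lower bound on the waiting time for a circle at any fixed cost.

## 2 The Bala-Goyal Game

There are $n\ge3$ agents. Put $N=n-1$, and let $V_i$ be the set of agents other than $i$. Agent $i$ chooses a set $S\subseteq V_i$ of agents to visit. She *reaches* $j$ if a directed chain of visits leads from her to $j$. Her payoff is the number of other agents she reaches, minus $c|S|$. The case of interest is $0<c<1$, but we also use $c=0$. Payoffs lie in $[0,N]$, and a nonempty $S$ earns at least $1-c$.

For $0<c<1$ the pure Nash equilibria are minimally strongly connected networks, and the strict ones are the circles through all agents [2]. A circle uses $n$ visits. A minimally strongly connected network is the union of a spanning tree directed into a root and one directed out of it, so it uses at most $2(n-1)$ visits. The star attains this bound.

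## 3 Reinforcement Learning

We use the basic model of Roth and Erev [10], with the initial condition used in [6]. Agent $i$ has a propensity $q^i_t(A)$ for each of her $2^N$ strategies, and $q^i_0(A)=1$. Let $Q^i_t=\sum_Aq^i_t(A)$. In round $t=0,1,\dots$ the agents choose independently, with probabilities $p^i_t(A)=q^i_t(A)/Q^i_t$. Each adds her payoff to the propensity of the strategy she chose. We write $\mathcal F_t$ for the history before round $t$.

Beggs [4] and Hopkins and Posch [5] show that this process avoids strictly dominated strategies and linearly unstable states. This does not decide what happens at non-strict equilibria such as the star. The trapping theorems of [6] concern Arthur's model [1] and discounted reinforcement. Later studies of the game consider trial-and-error learning [7] and simulations of related reinforcement models [3]. Stars also arise in the model of Skyrms and Pemantle [11], where visits have no indirect benefits. We know of no earlier estimate of the failure probability or the waiting time of the basic model in large Bala-Goyal games.

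Our analysis separates luck from selection. Let $u^i_t(A)$ be the expected payoff of $A$ given $\mathcal F_t$, and put

$$G^i_t(A)=\prod_{s<t}\Big(1+\frac{u^i_s(A)}{Q^i_s}\Big),\qquad Z^i_t(A)=\frac{q^i_t(A)}{G^i_t(A)}.$$

Then $Z^i_t(A)$ is a martingale starting at 1. We drop indices when they are clear. The first lemma adapts a standard Laplace transform argument for branching processes.

**Lemma 1** *Let $\mathcal A$ be a set of strategies of one agent, $0<\delta\le\frac12$ and $y>0$. With probability at least $1-2e^{-y}$,*

$$\Big|\sum_{A\in\mathcal A}(Z_t(A)-1)\Big|\le2\delta|\mathcal A|+\frac{Ny}{\delta}\quad\text{for all }t.$$

*Proof.* Let $\lambda=\pm\delta/N$ and $\mu_t(A)=\lambda/(G_t(A)-N\lambda)$. Then $N|\mu_t|\le1$, and $\mu_{t+1}$ is $\mathcal F_t$-measurable. Let $U\in[0,N]$ be the payoff that $A$ would earn in round $t$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$\frac{\mathbb E[e^{\mu_{t+1}U}-1\mid\mathcal F_t]}{Q_t}\le\frac{u_t}{Q_t}\mu_{t+1}(1+N\mu_{t+1})\le\frac{u_t}{Q_t}\mu_{t+1}(1+N\mu_t)=\mu_t-\mu_{t+1}.$$

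Only one strategy is reinforced in each round, so $\exp\big(\sum_{A\in\mathcal A}\mu_t(A)q_t(A)\big)$ is a supermartingale. Its exponent starts at $\lambda|\mathcal A|/(1-N\lambda)$ and is always at least $\lambda\sum_{A\in\mathcal A}Z_t(A)$. Apply the maximal inequality for both signs of $\lambda$. ■

Put $L=\log n$. Asymptotic notation refers to $n\to\infty$ and is uniform in time and over agents. For $\eta\in[0,1]^{V_i}$ write

$$\eta^E=\prod_{j\in E}\eta_j,\qquad\Pi_K(\eta)=\prod_{j\in V_i\setminus K}(1+\eta_j).$$

Let $R(b)=(Nb+L)^2$ if $b\le1/(2\sqrt N)$, and $R(b)=n^4(1+b)^{N/2}$ otherwise. In the next lemma strategies may be labelled either by the sets visited or by the sets omitted.

**Lemma 2** *With probability $1-o(1)$ the following hold for all $t$, all $i$ and all $K\subseteq V_i$ with $|K|\le2$.*

*(a) $Z(A)\le n^3$ for every $A$, and $Z(K)\le11nL$.*

*(b) For $B\subseteq V_i\setminus K$ and $k\ge2$,*

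$$\Big|\sum_{E\subseteq B,\,|E|=k}(Z(K\cup E)-1)\Big|\le4N\binom Nk^{1/2}+8N^2.$$

*(c) For $0\le b\le1$ and $\eta\in[0,b]^{V_i}$,*

$$\sum_{E\subseteq V_i\setminus K}Z(K\cup E)\,\eta^E=Z(K)+\Pi_K(\eta)+O(R(b)).$$

*Proof.* We use Lemma 1 and union bounds. The choice $\delta=\frac12$, $y=2N$ gives $Z(A)\le n^3$. The choice $\delta=\frac12$, $y=5L$ bounds both $Z(K)$ and $\sum_{j\notin K}Z(K\cup\{j\})$ by $11nL$. For (b) take $y=2N$ and $\delta=N\big(\binom Nk+4N^2\big)^{-1/2}$; there are at most $n^42^N$ families to consider.

In (c), the terms with $|E|\le1$ contribute an error $O(1+NbL)$. The error of degree $k\ge2$ is multilinear in $\eta$, so its absolute value is largest at a vertex of $[0,b]^{V_i}$. It is therefore at most $b^k$ times the bound in (b). For $b\le1/(2\sqrt N)$ these errors sum to at most $12N\sum_{k\ge2}(b\sqrt N)^k\le24N^2b^2$. For larger $b$ use $b^k\binom Nk^{1/2}\le(1+b^2)^{N/2}\le(1+b)^{N/2}$. ■

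Since (c) holds for all $\eta$ at once, we may apply it to vectors that depend on the history of play.

## 4 Free Visits

When $c=0$, visiting everybody is weakly dominant. Yet a visit to $j$ is favored only while there is a risk of not reaching $j$ otherwise. The next theorem shows that one and the same agent removes this risk for almost every $j$.

**Theorem 1** *Let $c=0$. For every $\epsilon>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-\epsilon$. There are an agent $H$ and a set $J\subseteq V_H$ with*

$$|J|\ge n-\frac{Cn\log\log n}{\log n}\tag{1}$$

*such that the probability that $H$ visits all of $J$ tends to one as $t\to\infty$. Moreover, for $j\in J$ and $i\ne H,j$, the probability that $i$ visits $j$ stays bounded away from one.*

*Proof.* We label a strategy by the set $D$ of agents it *omits*, so $\emptyset$ means visiting everybody. Let $d^i(K)$ be the current probability that $i$ omits all of $K$, and put

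$$d^{ij}=d^i(\{j\}),\qquad a^{ij}=\prod_{k\ne i,j}d^{kj},\qquad P^j=\prod_{k\ne j}d^{kj}=d^{ij}a^{ij}.$$

Let $\ell^i(D)=N-u^i(D)$, and let $\xi^i_t$ be the number of agents that $i$ fails to reach in round $t$. An agent whom nobody visits is not reached. Hence

$$\ell^i(D)\ge\sum_{j\in D}a^{ij},\qquad\mathbb E[\xi^i_t\mid\mathcal F_t]\ge\sum_{j\ne i}P^j_t.\tag{2}$$

Define step sizes and accumulated risks by

$$h_t=\frac1{2^N+N(t+1)},\qquad h^i_t=\frac1{Q^i_t+N},\qquad\tau^j_t=\sum_{s<t}h_sP^j_s.$$

Selection against omitting $j$ is measured by

$$\eta^{ij}_t=\exp\Big(-\sum_{s<t}h^i_sa^{ij}_s\Big),\qquad v^{ij}=\log(1+\eta^{ij}),\qquad\Pi^i=\prod_{j\ne i}(1+\eta^{ij}).$$

Write $\eta$ for the vector $(\eta^{ij})_j$, and put $F^i=Q^i/G^i(\emptyset)$. The definitions and (2) give

$$p^i_t(D)=\frac{Z_t(D)}{F^i_t}\,\frac{G_t(D)}{G_t(\emptyset)},\qquad\frac{G_t(D)}{G_t(\emptyset)}=\prod_{s<t}\big(1-h^i_s\ell^i_s(D)\big)\le\eta_t^D,\tag{3}$$

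$$F^i_{t+1}=F^i_t(1-h^i_t\xi^i_t),\qquad Z^i_t(\emptyset)\le F^i_t\le2^N.\tag{4}$$

Put $\zeta=n^{-10}$. The martingale $W^i_t=\sum_{s<t}h_s(\xi^i_s-\mathbb E[\xi^i_s\mid\mathcal F_s])$ has variance at most $N^2\sum_sh_s^2\le N2^{-N}$. So with probability $1-o(1)$ we have $|W^i_t|\le\zeta/10$ for all $i,t$. We work on this event and on the event of Lemma 2. Summation by parts gives

$$\frac1{h^i_t}=\frac1{h_t}-\sum_{s<t}\xi^i_s\ \ge\ \frac{1-\zeta/5}{h_t}-\sum_{s<t}\mathbb E[\xi^i_s\mid\mathcal F_s].\tag{5}$$

Visiting nobody has probability at most $2^{-N}$, so each expected loss is at most $N-\frac12$. Thus $h_t\le h^i_t\le3Nh_t$ for all $t$. By (3) and Lemma 2(a), for every $K$,

$$d^i(K)\le n^3\,\frac{\Pi^i}{F^i}\prod_{j\in K}(1-e^{-v^{ij}}).\tag{6}$$

*Step 1: Missing several agents at once.* Call a time *tame* if all $\tau^j\le1$ and there is $\delta\in(0,0.51]$ such that

- $d^i(K)\le\delta^{|K|}$ for all $i$ and $|K|\le2$;
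- $d^i(K)\le n^4\delta^{|K|}$ for all $i$ and $K$;
- $\max_jP^j\ge\delta^{1.2N}$.

Call $t$ *regular* if, for all $i$, we have $h^i_t\le(1+\zeta)h_t$ and

$$G_t(D)/G_t(\emptyset)\ge(1-\zeta)\eta_t^D\quad\text{whenever }|D|\le N-2.$$

We claim that $t$ is regular if all earlier times are tame.

The set $K$ that $i$ fails to reach is contained in $D$, and every agent outside $K\cup\{i\}$ omits it. At a tame time and for $|D|\le N-2$, therefore, $\ell^i(D)\le\sum_{j\in D}a^{ij}+r$, where

$$r=N\sum_{2\le k\le\sqrt N}N^k\delta^{2(N-k)}+N\sum_{\sqrt N<k\le N-2}(n^5\delta^k)^{N-k}\le\delta^{1.5N}.$$

In the second sum we used $n^5\delta^k\le\delta^{0.9k}$ and $k(N-k)\ge2(N-2)$. Hence $r\le0.51^{0.3N}\sum_jP^j$, and $\sum_{s<t}h_sr_s\le2n\cdot0.51^{0.3N}$.

The expected loss at a tame time is at most $n\delta^N+r+n^6\delta^{N-1}\le0.6^N$, where the third term accounts for $|D|\ge N-1$. So (5) gives the condition on step sizes at all times up to $t$. The second condition follows from (3), from $\log(1-x)\ge-x-x^2$ for $0\le x\le\frac12$, and from $\sum_s(Nh_s)^2\le N2^{-N}$. This proves the claim.

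At a regular time Lemma 2(c) gives, for $|K|\le2$ and $b=\max_j\eta^{ij}$,

$$F^i\,d^i(K)=\eta^K\Big[(1+O(\zeta))\big(Z(K)+\Pi_K(\eta)\big)+O(R(b))\Big].\tag{7}$$

The sets with $|D|\ge N-1$ change the bracket by at most $n^4b^{N-3}=O(R(b))$. The definition of $v^{ij}$ also gives, at a regular time,

$$v^{ij}_t-v^{ij}_{t+1}=(1+O(\zeta))\,\frac{1-e^{-v^{ij}_t}}{d^{ij}_t}\,(\tau^j_{t+1}-\tau^j_t).\tag{8}$$

*Step 2: All agents add visits together.* Put $x^j=\log2-\tau^j$ and $m=\frac1n\sum_jx^j$. Let $t_1$ be the first time at which $Nm\le L+3\log L$. Each $x^j$ falls by at most $2^{-N}$ in a round. We show by induction that each $t\le t_1$ is regular and tame, and satisfies

$$|v^{ij}-x^j|\le\frac1{N\sqrt L},\qquad\max_jx^j\le\Big(1+\frac1L\Big)\min_jx^j.\tag{9}$$

Condition (9) holds at time 0. Suppose it holds at $t$ and that the assertion holds before $t$. Then $t$ is regular, and $\log\Pi^i=Nm+O(L^{-1/2})$. Put $e_t=n^{-4}$ if $Nm_t\ge6L$, and $e_t=L^{-2}$ otherwise. In both cases of the definition of $R$ we have $nL+R(b)=O(e_t\Pi^i)$. So (7) yields

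$$F^i=(1+O(e_t))\Pi^i,\qquad d^i(K)=(1+O(e_t))\prod_{j\in K}(1-e^{-v^{ij}})\quad(|K|\le2).\tag{10}$$

Together with (6), this shows that $t$ is tame with $\delta=1.01(1-e^{-m})$.

Now let $t<t_1$. Summing (8) and using (10), we find

$$|v^{ij}_{t+1}-x^j_{t+1}|=O\Big(\sum_{s\le t}e_s(\tau^j_{s+1}-\tau^j_s)\Big)=O\Big(n^{-4}+L^{-2}\cdot\frac{7L}N\Big).$$

This gives the first part of (9) at $t+1$.

For the second part, (9) and (10) imply $d^{ij}=(1+O(L^{-3/2}))(1-e^{-x^j})$. If $x^j/x^k\ge1+1/(2L)$, multiplying $N$ such factors gives $P^j\ge2P^k$. Then $x^j/x^k$ does not increase in this round. If $x^j/x^k<1+1/(2L)$, one round cannot raise it above $1+1/L$. The induction is complete.

Until $t_1$ we have $P^j\ge N^{-N}$. Since $\sum_th_t=\infty$, the time $t_1$ is finite, and

$$v^{ij}_{t_1}=(1+o(1))\frac LN,\qquad\Pi^i_{t_1}=(1+o(1))nL^3,\qquad F^i_{t_1}=(1+o(1))nL^3.\tag{11}$$

*Step 3: Early luck.* Give each agent an auxiliary Pólya urn, which starts with one ball per strategy and always adds $N$ balls of the color drawn. Denote its contents by $\hat q^i_t$, and put $\hat Z^i_t=2^N\hat q^i_t/(2^N+Nt)$. By the classical limit theorem for Pólya's urn (see [9]), $\hat Z^i_t(D)$ converges almost surely to a limit $\hat Z^i(D)$ of mean 1, and

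$$2^{-N}\hat Z^i(D)\sim\mathrm{Beta}\big(1/N,(2^N-1)/N\big).$$

In each round, couple each agent's draw maximally with that of her auxiliary urn, treating all colors with $|D|\ge2$ as one. Do this independently across agents, given the past. The auxiliary urns are then independent.

Let $T=2^Nn^5$. Since $\sum_{t<T}h_t\le1$ and $P^j\le0.51^N$ at tame times, we have $T<t_1$. At a regular time $Q^i_t=(1+O(\zeta))(2^N+Nt)$. Each auxiliary color has expected probability $2^{-N}$. The probability that a first disagreement occurs at a regular time before $T$ is therefore $O(\zeta n^2T2^{-N})=o(1)$.

For $|D|\le1$, regularity also gives $G_T(D)=(1+O(\zeta L))(1+Nn^5)$. Hence $|Z_T(D)-\hat Z_T(D)|\le1$ if there is no disagreement.

Little changes after $T$. Indeed,

$$\operatorname{Var}(Z_{t+1}\mid\mathcal F_t)\le NZ_t\Big(\frac1{G_t}-\frac1{G_{t+1}}\Big)=N\,\mathbb E\Big[\frac{Z_t}{G_t}-\frac{Z_{t+1}}{G_{t+1}}\Bigm|\mathcal F_t\Big].$$

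By the maximal inequality, the event that $G_T\ge n^5$ and $\sup_{t\ge T}|Z_t-Z_T|>1$ has probability at most $Nn^{-5}$. The same calculation applies to the auxiliary urns. So with probability $1-o(1)$,

$$|Z^i_t(D)-\hat Z^i(D)|\le3\quad\text{for all }i,\ |D|\le1,\ t\ge T.\tag{12}$$

Put $z_i=\hat Z^i(\emptyset)$, and let $H$ maximize $z_i$. The beta density gives, for $y>0$,

$$n\,\mathbb P(z_i>yn)\to\int_y^\infty e^{-w}\,\frac{dw}w.$$

Thus the two largest $z_i/n$ converge in law to the two largest points of a Poisson process with intensity $e^{-w}dw/w$. (This is the process that appears in Kingman [8].) These points are almost surely positive and distinct. We can therefore choose $\gamma\in(0,1)$, depending only on $\epsilon$, such that for large $n$, with probability at least $1-\epsilon/2$,

$$z_i+\gamma n\le z_H\le n/\gamma\quad\text{for all }i\ne H.\tag{13}$$

Call $i\ne H,j$ *ordinary for $j$* if $z_i\le\sqrt n$ and $\hat Z^i(\{j\})\le\sqrt n$. By Markov's inequality, independence and Chernoff's bound, with probability $1-o(1)$ all but $5\sqrt n$ agents are ordinary for $j$, for every $j$.

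From now on we assume this together with (12) and (13). The rest of the proof is deterministic, and constants may depend on $\gamma$.

*Step 4: A common budget.* Put $s^j_t=\tau^j_t-\tau^j_{t_1}$ and $\alpha=\gamma^2/20$. Let $t_2$ be the first time after $t_1$ at which $\max_js^j\ge\alpha L/N$. By (2), (4) and the bound on $W^H$,

$$z_H-3\le F^H_t\le F^H_{t_1}\exp\Big(\zeta-\sum_{j\ne H}s^j_t\Big).$$

Since $s^H=o(1)$ up to $t_2$, it follows that

$$\sum_js^j_t\le\log\frac{nL^3}{z_H}+o(1)=O(\log L)\qquad(t_1\le t\le t_2).\tag{14}$$

We show by induction that these times are regular and tame, and that

$$\Pi^i\ge\frac{\gamma n}2,\qquad v^{ij}\ge\frac L{2N}\qquad(i\ne H).\tag{15}$$

Condition (15) holds at $t_1$. Suppose it holds at $t$ and that all earlier times are tame, so that $t$ is regular. The $\eta^{ij}$ never increase. Hence for all agents $b\le2L/N$, $R(b)=O(L^2)$ and $\Pi^i\le2nL^3$. For $i\ne H$, (7) gives $F^i=(1+O(L^2/n))(\Pi^i+z_i)$ and

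$$d^{ij}=\big(1+O(L^2/n)\big)(1-e^{-v^{ij}})\,\frac{\Pi^i+(1+\eta^{ij})Z^i(\{j\})}{\Pi^i+z_i}.\tag{16}$$

Here $\Pi^i/(\Pi^i+z_i)\ge\gamma^2/3$. In particular $d^{ij}\ge1/N$ for $i\ne H$, and so $P^H\ge N^{-N}$.

Every agent, including $H$, has $F^i\ge\gamma n/3$. By (7), $d^i(K)=O(L^3(2L/N)^{|K|})$ for $|K|\le2$. With (6) this shows that $t$ is tame, with $\delta=n^{-0.9}$.

Let $t<t_2$ and $i\ne H$. By (8) and (16),

$$v^{ij}_t-v^{ij}_{t+1}\le\big(1+O(L^2/n)\big)\frac{\Pi^i_t+z_i}{\Pi^i_t}\,(s^j_{t+1}-s^j_t).\tag{17}$$

Thus $v^{ij}$ has fallen by at most $4s^j_{t+1}/\gamma^2\le L/(4N)$ since $t_1$. This gives the second part of (15) at $t+1$.

The function $y\mapsto\log(e^y+z_i)$ is convex, and $\log\Pi^i=\sum_jv^{ij}$. So (17) also shows that $\log(\Pi^i+z_i)$ has fallen by at most $(1+O(L^2/n))\sum_js^j_{t+1}$. By (11) and (14),

$$\Pi^i_{t+1}+z_i\ge(1-o(1))z_H.$$

The gap in (13) now gives the first part of (15). The induction is complete, and $t_2$ is finite because $P^H\ge N^{-N}$.

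*Step 5: The hub takes over.* If $i$ is ordinary for $j$, the fraction in (16) is $1+o(1)$. Then (8) and (11) give $d^{ij}=L/N-s^j+o(L/N)$. The remaining agents $i\ne H,j$ have $1/N\le d^{ij}\le1$. Hence for every $j$,

$$\prod_{i\ne H,j}d^{ij}_t=\Big(\frac LN-s^j_t\Big)^Ne^{o(N)}\qquad(t_1\le t\le t_2).\tag{18}$$

This product bounds $P^j$ from above, and it equals $a^{Hj}$ if $j\ne H$.

Some $s^j$ rises from $\alpha L/(2N)$ to $\alpha L/N$ by time $t_2$. While it does so, $P^j\le(L/N)^Ne^{-\alpha N/2+o(N)}$. Therefore

$$\sum_{t_1\le t<t_2}h_t\ge(N/L)^Ne^{\alpha N/2-o(N)}.$$

Let $J=\{j\ne H:s^j_{t_2}\le\alpha L/(8N)\}$. By (14), $J$ satisfies (1). For $j\in J$, (18) gives $a^{Hj}\ge(L/N)^Ne^{-\alpha N/7-o(N)}$ throughout $[t_1,t_2]$. Consequently

$$\eta^{Hj}_{t_2}\le\exp(-e^{\alpha N/3})\qquad(j\in J).\tag{19}$$

*Step 6: The hub is permanent.* Let $\pi_t$ be the probability that $H$ omits some member of $J$. By (3) and Lemma 2(a), $\pi_t\le n^32^N\max_{j\in J}\eta^{Hj}_t$ for all $t\ge t_2$.

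For $j\in J$ and $i\ne H,j$, consider the four-element sets $D$ with $j\in D\subseteq J\setminus\{i\}$. By Lemma 2(b), their values $Z^i_t(D)$ sum to at least 1 at all times. At $t_2$ each has $G(D)/G(\emptyset)\ge N^{-4}$, by regularity and (15). Each of these strategies visits $H$, so $\ell^i_t(D)\le4\pi_t$.

As long as $\sum_{t_2\le s<t}h_s\pi_s\le1/(24N)$, it follows from (3), (4) and $h^i_s\le3Nh_s$ that

$$d^{ij}_t\ge\tfrac12N^{-4}2^{-N}\ge3^{-N}.$$

Then $a^{Hj}_t\ge3^{-N^2}$, and (19) gives

$$\pi_t\le n^32^N\exp\Big(-e^{\alpha N/3}-3^{-N^2}\sum_{t_2\le s<t}h_s\Big).$$

Summing, we obtain $\sum_{t_2\le s\le t}h_s\pi_s\le2n^32^N3^{N^2}\exp(-e^{\alpha N/3})$. For large $n$ this is less than $1/(24N)$. By induction the bounds hold for all $t\ge t_2$. Thus $\pi_t\to0$, while $d^{ij}_t\ge3^{-N}$. ■

## 5 Cheap Visits

Theorem 1 does not extend to positive costs by continuity alone, since even a tiny cost has infinitely long to act. The hub would give up visiting $j$ if someone else came to visit $j$ reliably. But as long as the hub visits $j$, visiting the hub is at least as good as visiting $j$. This prevents anyone from replacing her. (Comparing strategies through ratios of propensities is an idea used by Beggs [4].)

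**Theorem 2** *For every $\epsilon>0$ there are $C$ and $n_0$ with the following property. For each $n\ge n_0$ there is $c_0=c_0(n,\epsilon)>0$ such that, if $0<c<c_0$, then with probability at least $1-\epsilon$ there are an agent $H$ and a set $J$ satisfying (1) for which the probability that $H$ visits all of $J$ tends to one.*

*On this event the probability of playing a circle tends to zero, and the expected number of visits in round $t$, given $\mathcal F_t$, has lower limit at least $2n-1-Cn\log\log n/\log n$.*

*Proof.* Take $C$ and $n_0$ from Theorem 1 applied with $\epsilon/2$, with $n_0$ so large that (1) implies $|J|\ge2$. Fix $n\ge n_0$, let $0\le c\le\frac12$, and put $\rho=\epsilon/10$. We now label strategies by the sets they visit.

Every strategy has probability at least $1/(2^N+Nt)$ and so is chosen infinitely often. After a finite stopping time, therefore, all nonempty strategies have propensity greater than $N$. The empty strategy has probability at most $\frac14$, and the others pay at least $\frac12$. By Azuma's inequality, the probability that

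$$t/4\le Q^i_t\le nt\quad\text{for all }i\tag{20}$$

holds at all times $t\ge T$ tends to one as $T\to\infty$, uniformly in $c$.

For distinct strategies with $q(S')>N$, put $r(S,S')=q(S)/(q(S')-N)$. A payoff $U$ satisfies $q(S')+U-N\le q(S')$. Computing the change when $S$ or $S'$ is chosen thus gives

$$\mathbb E[r_{t+1}\mid\mathcal F_t]\le r_t\Big(1+\frac{u_t(S)-u_t(S')}{Q_t}\Big).\tag{21}$$

For a fixed pair $(H,J)$ define

$$X=\sum_{j\in J}\sum_{S\not\ni j}r^H(S,S\cup\{j\}),\qquad Y=\sum_{j\in J}\sum_{i\ne H,j}\sum_{S\ni j}r^i\big(S,(S\setminus\{j\})\cup\{H\}\big).$$

Let $a_t=\min_{j\in J}a^{Hj}_t$. Adding a visit to $j\in J$ gains $H$ at least $a_t-c$ in expectation. Replacing $j$ by $H$ can hurt another agent only if $H$ omits $j$, which has probability at most $X_t$. Hence (21) gives

$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t\Big(1-\frac{a_t-c}{Q^H_t}\Big),\qquad\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t\Big(1+\frac{NX_t}{\min_iQ^i_t}\Big).\tag{22}$$

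Also $1-d^{ij}\le Yd^{ij}$ for $j\in J$ and $i\ne H,j$. Thus $a_t\ge(1+Y_t)^{-N}$.

First let $c=0$. Then $X$ is a nonnegative supermartingale, and $\sum_ta_tX_t/Q^H_t<\infty$ almost surely. If $(H,J)$ is as in Theorem 1, then $\inf_ta_t>0$. So $\sum_tX_t/t<\infty$ and $X_t\to0$. Dividing $Y$ by the product of its factors in (22) gives a nonnegative supermartingale. That product converges, so $Y$ is bounded.

We can therefore choose $B_0$ such that, with probability at least $1-\epsilon/2-\rho$, some pair satisfying (1) has $\sup_tY_t<B_0$ and $X_t\to0$. Put

$$B=B_0/\rho,\qquad\beta=\tfrac12(1+B)^{-N},\qquad M=4nNB/\beta.$$

Choose a deterministic $T$ so large that (20) holds from $T$ on with probability at least $1-\rho$, for every $c\le\frac12$. Enlarge $T$ so that, for $c=0$, the following event has probability at least $1-\epsilon/2-2\rho$: at time $T$ all nonempty strategies have propensity greater than $N$, and some pair satisfying (1) has

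$$Y_T+MX_T<B_0.$$

There are finitely many histories of length $T$. Their probabilities and propensities are continuous in $c$, and the event is given by strict inequalities. So for all sufficiently small $c\in(0,\beta)$ it has probability at least $1-\epsilon/2-3\rho$.

Start from such a history, and stop when $Y\ge B$ or (20) fails. Before stopping, $a_t-c\ge\beta$. By (22), the expected increment of $X$ is at most $-\beta X_t/(nt)$, and that of $Y$ is at most $4NBX_t/t$. Hence the stopped process $Y+MX$ is a nonnegative supermartingale. The probability of stopping with $Y\ge B$ is at most $B_0/B=\rho$.

If the process never stops, then almost surely $X$ converges and $\sum_tX_t/t<\infty$. So $X_t\to0$ with probability at least $1-\epsilon/2-5\rho=1-\epsilon$. Since $X_t$ bounds the probability that $H$ omits a member of $J$, the first assertion follows.

In a circle $H$ makes only one visit. Each of the other $N$ agents visits somebody with probability $1-1/Q^i_t\to1$. This gives the remaining assertions. ■

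In particular,

$$\lim_{n\to\infty}\ \limsup_{c\downarrow0}\ \mathbb P(\text{the choice probabilities converge to a circle})=0.$$

## 6 Waiting for the Circle

If $c$ is fixed and $n$ is large, the agents begin by shedding visits. A superfluous visit costs little compared with a payoff of order $n$, so they shed them very slowly.

**Theorem 3** *Fix $c\in(0,1)$ and let $T^*=(n/\log^2n)^{(n-1)/c}$. The probability that a circle is played in some round $t\le T^*$ tends to zero as $n\to\infty$.*

*Proof.* Label strategies by the sets they visit, and work on the event of Lemma 2. Put $\theta^i_t=\sum_{s<t}1/Q^i_s$ and $x^i_t=e^{-c\theta^i_t}$. We show by induction on $t\le T^*$ that $x^i_t\ge L^2/(2N)$, and that every nonempty strategy misses at most $n^{-7}$ agents in expectation.

Suppose this holds before $t$. Then at time $t$ we have $x\ge L^2/(3N)$ and $\theta\le L/c$. Using $y-y^2\le\log(1+y)\le y$ and $Q\ge2^N$, we get

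$$(1-n^{-5})e^{N\theta}x^{|S|}\le G(S)\le e^{N\theta}x^{|S|},$$

where the lower bound requires $S\ne\emptyset$. By Lemma 2, for every $B\subseteq V_i$,

$$\sum_{S\subseteq B}Z(S)x^{|S|}=(1+x)^{|B|}+o(n^{-20})(1+x)^N.$$

Hence $Q\ge(1-n^{-4})e^{N\theta}(1+x)^N\ge e^{N\theta}$. Since $Q\le nT^*$, this gives $x\ge(nT^*)^{-c/N}\ge L^2/(2N)$.

The same estimates show that an agent omits a given set of $k\ge1$ others with probability at most

$$(1+2n^{-4})\big((1+x)^{-k}+n^{-20}\big)\le\max\{e^{-kL^2/(8N)},n^{-10}\}.$$

If the network on $V_i$ is not strongly connected, some nonempty proper subset of $V_i$ receives no visit from the rest of $V_i$. This has probability at most

$$\sum_{k=1}^{N-1}\binom Nk\Big(e^{-k(N-k)L^2/(8N)}+n^{-10(N-k)}\Big)\le n^{-8}.$$

Otherwise every nonempty strategy of $i$ reaches everybody. This completes the induction.

At each time $t\le T^*$, an agent makes exactly one visit with probability at most $2n^4(1+x)^{-N}\le e^{-L^2/5}$. A circle requires all $n$ agents to do so. The probability of a circle by time $T^*$ is therefore at most $o(1)+(T^*+1)e^{-nL^2/5}$. This tends to zero because $\log T^*\le nL/c$. ■

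## 7 Larger Costs: An Outlook

Theorem 2 concerns which network is learned. The payoff it shows to be wasted is small, because visits are cheap. Its proof gives no explicit value for $c_0$, and it does not determine the limiting behavior of the agents other than the hub.

The order of the limits matters to the argument. The hub emerges while agents are adding visits, whereas at a fixed cost a large group starts by dropping them. Theorem 3 shows that the circle is then out of reach for a superexponential time. Whether the probability of eventually learning it tends to zero for every fixed $c\in(0,1)$ remains open.
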